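\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\operatorname{T}}
\newcommand{\grad}{\mathtt{grad}\,}
\newcommand{\Exp}{\mathtt{Exp}}
\newcommand{\RR}{\mathtt{R}}
\newcommand{\Ric}{\operatorname{Ric}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sign}{\operatorname{sign}}
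\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\widetilde{\mathcal{O}}}

\title{Gradient-Free Federated Learning on Riemannian Manifolds:\\ Ricci Curvature Is Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated learning (FL) from function values relies on randomized smoothing, which turns a finite difference into an unbiased gradient of a smooth surrogate. On Riemannian manifolds, existing guarantees depend on sectional curvature, a retraction or an embedding, and they require small perturbations. We show that a lower bound on the Ricci curvature can replace all of these conditions. On every complete $d$-dimensional manifold with $\Ric\ge-\kappa$, we find an $\epsilon$-stationary point of the heat smoothing $P_tf$ using $\tO(\sqrt d\,(1/t+\kappa)^2\epsilon^{-4})$ noisy evaluations, for a fixed initial gap and a fixed bound on the fluctuation of the observed values. The losses may be heterogeneous, nonconvex and discontinuous. Each client uploads two scalars per round, and the work per client has linear speedup. Polynomial dependence on $\kappa$ is necessary. Under our assumption, no approximation of $f$ need have a gradient with a controlled Lipschitz constant, so the usual descent lemma is unavailable. We replace it by a random retraction whose Taylor remainder is paid for by the growth of the squared gradient norm. For Lipschitz losses and two-point feedback, we also find Goldstein stationary points at the Euclidean rate $\mathcal O(d\delta^{-1}\epsilon^{-3})$, with no curvature assumption.
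\end{abstract}

\section{Introduction}
In federated learning (FL), several clients train one model while their data remain local. Some applications constrain the model to a manifold and provide only noisy values of the losses. A black-box attack on a neural network under a norm constraint is an example. Following \citet{wang2025}, we consider
\begin{equation}\label{eq.main}
\min_{x\in\cM}\ f(x)\triangleq\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)\triangleq\E_{\xi\sim\mathcal D_i}[F_i(x,\xi)],
\end{equation}
where $\cM$ is a Riemannian manifold of dimension $d$ and client $i$ can evaluate its loss only at points of $\cM$. The losses in such applications are often nonsmooth. A classification error is not even continuous.

In Euclidean space, randomized smoothing handles these losses \citep{flaxman2005,nesterov2017}. It has two ingredients: the zeroth-order estimator is unbiased for the gradient of a surrogate, and that gradient is Lipschitz. \citet{wang2025} name the lack of a smoothing function as an obstacle in the Riemannian setting. They therefore assume smooth losses and keep the perturbation within the reach of a compact submanifold of $\R^{p\times r}$, that is, within the distance at which projection is unique. Their bound amounts to $\mathcal O((pr)^3\epsilon^{-4})$ evaluations.

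This raises the question of how much geometry optimization by randomized smoothing needs. We prove that a Ricci lower bound is sufficient, at every smoothing scale, and that it cannot be omitted. Under this assumption the first Euclidean ingredient survives and the second one fails. Most of the paper is about optimizing without the second.

\subsection{Related Works}
\paragraph{Zeroth-order Riemannian optimization.} Tangent-space estimators were studied by \citet{li2023}, \citet{wang2021} and \citet{ma2026}. Their errors involve the smoothness of the loss together with sectional curvature or retraction constants. Exact identities are known in special cases. Geodesic ball averages give one on homogeneous manifolds \citep{wang2023}. By Stokes' theorem, the estimator of \citet{wang2025} is also unbiased for the ambient gradient of a ball average of $f\circ\mathcal P_\cM$, where $\mathcal P_\cM$ is the projection. For nonsmooth losses, \citet{sahinoglu2025} obtain $\mathcal O(\delta^{-1}\epsilon^{-3})$ rates with constants that depend on the geometry. We know of no earlier bound for finding stationary points of a smoothed objective in which the manifold enters only through its dimension and a Ricci lower bound.

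\paragraph{Euclidean nonsmooth optimization.} At smoothing radius $\delta$, \citet{lin2022} and \citet{chen2023} make the gradient of the surrogate small with $\mathcal O(d^{3/2}\delta^{-1}\epsilon^{-4})$ and $\mathcal O(d^{3/2}\delta^{-1}\epsilon^{-3})$ evaluations. For the weaker Goldstein criterion, \citet{kornowski2024} achieve $\mathcal O(d\delta^{-1}\epsilon^{-3})$ through the online-to-nonconvex conversion of \citet{cutkosky2023}. \citet{buzaglo2026} treat constrained problems. \citet{zhang2026} prove a lower bound of the same order on Euclidean balls, with the gap measured over the ball; see also \citet{xia2026}. We use the known observation that isotropic steps see the trace of the Hessian \citep{yue2023}, and the bias-cancelling kernels of \citet{polyak1990} and \citet{bach2016}.

\paragraph{Riemannian federated learning.} First-order methods include those of \citet{lima2022} and \citet{zhang2024}. In Euclidean zeroth-order FL, shared directions reduce the messages to scalars \citep{li2025}. We adopt this device.

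\paragraph{Heat flow and Ricci curvature.} Our unbiasedness identity is a form of the formula of \citet{bismut1984} and \citet{elworthy1994}. The semigroup estimates we need are also classical \citep{bakry2006,wang2011}. Ricci curvature governs the contraction of continuous Langevin dynamics, but analyses of its discretization use further curvature bounds \citep{cheng2022}. The effect of conical points on gradients was studied by \citet{dephilippis2023}.

\subsection{Main Contribution}
Firstly, we construct a random retraction from a standard Gaussian tangent vector to a sample of the heat kernel. It has an exact first-order expansion, with a remainder bounded by the slack in the Bakry--\'Emery gradient estimate (Lemma~\ref{lemma.retraction}). It yields a federated estimator of directional derivatives whose error does not depend on the dimension.

Secondly, we prove the main result, Theorem~\ref{theorem.main}: the heat smoothing of \eqref{eq.main} can be optimized to stationarity at a cost that depends on $\cM$ only through $d$ and the Ricci lower bound. The proof uses a potential that \emph{subtracts} the squared gradient norm from the objective. Theorem~\ref{theorem.goldstein} is a simpler companion result for Goldstein stationarity of $f$ itself.

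Finally, we show that the dependence on Ricci curvature cannot be removed (Theorem~\ref{theorem.lower}), and that Theorem~\ref{theorem.main} cannot be obtained from a uniformly smooth surrogate (Proposition~\ref{prop.nosmooth}).

We count function evaluations and communication rounds. The manifold is known, and we assume that diffusions on it can be sampled exactly. We do not bound the arithmetic cost of this sampling, and we do not prove that the exponent of $\epsilon$ in Theorem~\ref{theorem.main} is optimal.

\section{Preliminaries: optimization on manifolds}\label{section.pre}
Throughout, $\cM$ is smooth, complete, connected and without boundary, and $d\ge2$. We write $\Delta$ for the Laplace--Beltrami operator and $P_s=e^{s\Delta/2}$ for the heat semigroup. Thus $P_sg(x)=\E[g(X_s)]$ for a Brownian motion $X$ started at $x$. We denote the law of $X_s$ by $P_s(x,\cdot)$ and set $\Var_{x,s}(g)\triangleq\Var(g(X_s))$. A function is \emph{admissible} if it is Borel and grows at most linearly with the distance from a fixed point. The notation $\tO$ hides logarithmic factors.

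\begin{assumption}\label{assum.ricci}
For some $\kappa\ge0$, we have $\Ric(v,v)\ge-\kappa\|v\|^2$ for all tangent vectors $v$.
\end{assumption}
The sphere, the oblique manifold, the Grassmannian and the Stiefel manifold all satisfy this with $\kappa=0$. Lemma~\ref{lemma.stiefel} verifies the last case.

The process $X$ is the stochastic development of a standard Brownian motion $B$ in $\T_x\cM$. Let $U_r:\T_x\cM\to\T_{X_r}\cM$ be parallel transport along $X$. The damping operator $Q_r$ on $\T_x\cM$ solves
\[
\dot Q_r=-\tfrac12\,U_r^{-1}\Ric_{X_r}U_r\,Q_r,\qquad Q_0=I.
\]
Assumption~\ref{assum.ricci} gives $\|Q_r\|_{\rm op}\le e^{\kappa r/2}$. We use the following standard facts. See \citet{hsu2002} and \citet{wang2014} for (a) and (c), and \citet{bakry2006} and \citet{wang2011} for (b).

\begin{lemma}\label{lemma.standard}
Suppose Assumption~\ref{assum.ricci} holds, and let $g$ be admissible.
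\begin{enumerate}[label=(\alph*)]
\item Brownian motion does not explode, and $\dist(x,X_s)$ has Gaussian tails, locally uniformly in $(s,x)$. For $s>0$, $P_sg$ is admissible, is smooth in $(s,x)$, and satisfies $\partial_sP_sg=\frac12\Delta P_sg$. If $g$ is bounded, then $\grad P_sg$ is bounded, uniformly for $s$ in compact subsets of $(0,\infty)$.
\item If $g$ is Lipschitz, then
\begin{equation}\label{eq.BL}
\|\grad P_sg\|^2+\frac sd(\Delta P_sg)^2\le e^{\kappa s}P_s\|\grad g\|^2.
\end{equation}
\item Put $V_r\triangleq U_r^{-1}\grad P_{s-r}g(X_r)$ for $r<s$. Then $Q_r^\top V_r$ is a local martingale, and
\begin{equation}\label{eq.ito}
g(X_s)=P_sg(x)+\int_0^s\inner{V_r}{dB_r}\quad\text{in }L^2.
\end{equation}
\end{enumerate}
\end{lemma}

Fix a smoothing time $t>0$. The surrogate and the effective smoothing parameter are
\[
\Phi\triangleq P_tf,\qquad \mu\triangleq\sqrt{\min\{t,1/\kappa\}},
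\]
with $1/0=\infty$. We finish with the assumptions on the oracle.

\begin{assumption}\label{assum.oracle}
A query to client $i$ at $(y,y')\in\cM^2$ returns $F_i(y,\xi)-F_i(y',\xi)+\zeta$ for a fresh $\xi\sim\mathcal D_i$. Given the query points and $\xi$, the error $\zeta$ is drawn afresh, with mean zero and variance at most $\sigma^2$. Each $F_i$ is measurable, and $|F_i(x,\xi)|\le b_i(\xi)(1+\dist(x,x^1))$ with $\E[b_i(\xi)^2]<\infty$, where $x^1$ is the initial point.
\end{assumption}
A query costs two evaluations. The case $\sigma=0$ is two-point feedback. The case $F_i=f_i$ covers evaluations with independent errors.

\begin{assumption}\label{assum.fluct}
There is $S\ge\sigma$ such that $\E_\xi[\Var_{x,s}(F_i(\cdot,\xi))]\le S^2$ for all $i$, all $x\in\cM$ and all $s\le t$.
\end{assumption}
If $|F_i|\le b$, this holds with $S=\max\{\sigma,b\}$, and no continuity is needed. We call the losses \emph{$\chi$-Lipschitz} if each $F_i(\cdot,\xi)$ is $\chi_i(\xi)$-Lipschitz with $\E[\chi_i(\xi)^2]\le\chi^2$. For such losses and $\kappa t\le1$, \eqref{eq.BL} and \eqref{eq.ito} give $S=\max\{\sigma,2\chi\sqrt t\}$. Integrating the Laplacian bound in \eqref{eq.BL} also gives $|\Phi-f|\le2\chi\sqrt{dt}$, so $\sqrt{dt}$ plays the role of the smoothing radius. No similarity between clients is assumed.

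\section{Zeroth-Order Riemannian Estimator}\label{section.estimator}
The usual estimator evaluates the loss at $\Exp_x(\sqrt s\,w)$ for a Gaussian $w\in\T_x\cM$. Sectional curvature enters through the derivatives of $\Exp_x$. We replace this map by a random one.

\begin{definition}[Random retraction]\label{def.retraction}
Let $s>0$ and $\kappa s\le1$. Put $A_r\triangleq Q_r/2$, so that $\|A_r\|_{\rm op}<1$ for $r\le s$. Let $B'$ be a Brownian motion in $\T_x\cM$ independent of $B$, and define
\[
Z_r\triangleq\int_0^rA_q^\top\,dB_q+\int_0^r(I-A_q^\top A_q)^{1/2}\,dB'_q .
\]
We write $\RR_{x,s}(w)$ for a fresh sample from the conditional law of $X_s$ given $Z_s=\sqrt s\,w$.
\end{definition}
The first integral is Bismut's weight. The second makes $Z$ an exact Brownian motion, by L\'evy's characterization. The conditional law is defined for almost every $w$, which suffices because all our inputs have densities. To generate a sample, one takes $Z$ to be a Brownian bridge ending at $\sqrt s\,w$ and develops $dB=A\,dZ+(I-AA^\top)^{1/2}dZ'$, with $Z'$ an independent Brownian motion. In $\R^d$ the result is $x+\sqrt s\,(w+\sqrt3\,w^\circ)/2$ for an independent Gaussian $w^\circ$.

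\begin{lemma}\label{lemma.retraction}
Suppose Assumption~\ref{assum.ricci} holds and $\kappa s\le1$. Let $w$ be standard Gaussian in $\T_x\cM$ and $Y=\RR_{x,s}(w)$. Then $Y\sim P_s(x,\cdot)$, and every admissible $g$ satisfies
\begin{equation}\label{eq.exact}
\E[g(Y)\,w]=\frac{\sqrt s}{2}\,\grad P_sg(x).
\end{equation}
If $g$ is smooth and Lipschitz, set $J\triangleq e^{\kappa s}P_s\|\grad g\|^2(x)-\|\grad P_sg(x)\|^2$. Then
\begin{align}
\E\Big(\E[g(Y)\mid w]-P_sg(x)-\frac{\sqrt s}{2}\inner{\grad P_sg(x)}{w}\Big)^2&\le\frac{sJ}{4},\label{eq.taylor}\\
\E\Big(e^{\kappa s/2}\|\grad g(Y)\|-\|\grad P_sg(x)\|\Big)^2&\le J.\label{eq.norm}
\end{align}
\end{lemma}
Identity \eqref{eq.exact} has the form of Gaussian smoothing and carries no bias. Inequality \eqref{eq.taylor} is our substitute for Taylor's theorem. We will never show that $J$ is small at a given point. We will use the fact that a large $J$ forces the squared gradient norm to grow. The damping by $Q$ matters here, since plain parallel transport would leave a drift involving $\Ric$, on which we have no upper bound.

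The next lemma lists all the regularity of $\Phi$ that we use.
\begin{lemma}\label{lemma.regularity}
Suppose Assumptions~\ref{assum.ricci}--\ref{assum.fluct} hold. Put $\chi_\Phi\triangleq3S/\mu$ and $\Lambda\triangleq7\sqrt d\,S/\mu^2$. At every point and for every $h\ge0$,
\[
\|\grad\Phi\|\le\chi_\Phi,\qquad|P_h\Phi-\Phi|\le\frac{h\Lambda}{2},\qquad\|\grad P_h\Phi-\grad\Phi\|\le\frac{2h\Lambda}{\mu}.
\]
\end{lemma}

We now estimate the derivative of $\Phi$ at $x$ along a Gaussian direction $w$ shared by all clients. Each client makes $\tau$ queries. Let $m\triangleq\lceil\log_4(2n\tau)\rceil$, and let $k_m$ be the Legendre kernel of Lemma~\ref{lemma.kernel}. For its $j$-th query, client $i$ independently draws $\omega_{ij}$ uniform on $[-1,1]$ and a standard Gaussian $w_{ij}\in\T_x\cM$. It then samples
\[
Y^\circ_{ij}=\RR_{x,\mu^2}\Big(\frac{\omega_{ij}}2\,w+\sqrt{1-\frac{\omega_{ij}^2}4}\;w_{ij}\Big),\qquad Y_{ij}\sim P_{t-\mu^2}(Y_{ij}^\circ,\cdot),\qquad Y'_{ij}\sim P_t(x,\cdot),
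\]
with $Y'_{ij}$ independent of everything else. Let $O_{ij}$ be the answer to the query $(Y_{ij},Y'_{ij})$. The estimator is
\begin{equation}\label{eq.estimator}
D(x,w)\triangleq\frac1n\sum_{i=1}^nD_i(x,w),\qquad D_i(x,w)\triangleq\frac4{\mu\tau}\sum_{j=1}^\tau k_m(\omega_{ij})\,O_{ij}.
\end{equation}

\begin{lemma}\label{lemma.error}
Suppose Assumptions~\ref{assum.ricci}--\ref{assum.fluct} hold. Taking the expectation over $w$ and all samples,
\[
\E\big(D(x,w)-\inner{\grad\Phi(x)}{w}\big)^2\le\nu_0^2,\qquad\nu_0\triangleq\frac{13\,m^{3/2}S}{\mu\sqrt{n\tau}}.
\]
\end{lemma}
The bound does not involve $d$, although $\E\|w\|^2=d$.

\section{Algorithm Design and Analysis}\label{section.algorithm}
\subsection{Algorithm design}
In each round the server asks for two independent directional estimates. One sets the length of the step. The other sets the sign of the direction, through a coin with a small bias $\theta$. As a result, the new iterate has density between $1-\theta$ and $1+\theta$ with respect to a heat kernel, conditionally on the step length. This allows us to apply Lemma~\ref{lemma.retraction} to the step itself. All clients sample from the same base point, so no drift correction is required. We use $\sign(0)=0$ and make no attempt to optimize the constants.

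\begin{algorithm}[h]
\caption{Zeroth-order Riemannian Federated Learning with Random Retractions}\label{alg.main}
\begin{algorithmic}[1]
\State\textbf{Input:} $x^1$, rounds $K$, local batch $\tau$, and $\nu\ge\nu_0$. Set $\theta=1/50$, $c=1/5000$, $\eta=c/\Lambda$.
\For{$k=1,\dots,K$}
\State\textbf{Server:} broadcast $x^k$ and independent standard Gaussians $w,w'\in\T_{x^k}\cM$
\State\textbf{Client $i=1,\dots,n$ in parallel:}
\State\quad Compute $D_i(x^k,w)$ and $D_i(x^k,w')$ by \eqref{eq.estimator} from independent samples, and send them
\State\textbf{Server:} average to obtain $D=D(x^k,w)$ and $D'=D(x^k,w')$
\State\quad Set $\rho=\min\{\max\{|D'|,\nu\},\chi_\Phi\}$ and $h=(\eta\rho)^2$
\State\quad Set $z=-w$ with probability $(1+\theta\sign D)/2$, and $z=w$ otherwise
\State\quad Update $x^{k+1}=\RR_{x^k,h}(z)$
\EndFor
\State\textbf{Output:} $x^k$ for a uniformly random $k\in\{1,\dots,K\}$
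\end{algorithmic}
\end{algorithm}

\subsection{Algorithm analysis}
Near a sharp tip of the manifold, a gradient can be small for reasons unrelated to the objective. We therefore use a measure that also averages over a neighborhood:
\[
\cG(x)\triangleq\sup_{0\le s\le(\eta\nu)^2}P_s\|\grad\Phi\|^2(x)\ \ge\ \|\grad\Phi(x)\|^2 .
\]
The diffusion length $\sqrt d\,\eta\nu$ of this neighborhood is of order $\nu\mu^2/S$. In $\R^d$, this is the distance over which smoothness keeps the change of $\grad\Phi$ below $\nu$. Our potential function is
\[
\Omega(x)\triangleq\Phi(x)-24\,\theta\eta\,\|\grad\Phi(x)\|^2 .
\]
When $J$ is small, the first term decreases as in gradient descent. When $J$ is large, the decrease of the second term pays for the Taylor remainder.

\begin{lemma}\label{lemma.descent}
Suppose Assumptions~\ref{assum.ricci}--\ref{assum.fluct} hold and $\nu_0\le\nu\le\chi_\Phi$. Then
\[
\E[\Omega(x^{k+1})\mid x^k]\le\Omega(x^k)-\frac{\theta\eta}{50}\big(\cG(x^k)-401\nu^2\big).
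\]
\end{lemma}

\begin{theorem}\label{theorem.main}
Suppose Assumptions~\ref{assum.ricci}--\ref{assum.fluct} hold and $\Phi(x^1)-\inf\Phi\le\cE$. There is a universal constant $C$ such that Algorithm~\ref{alg.main} satisfies
\[
\frac1K\sum_{k=1}^K\E[\cG(x^k)]\le\frac{C(\sqrt d\,S\cE+S^2)}{\mu^2K}+401\nu^2 .
\]
In particular, let $0<\epsilon\le S/\mu$ and $\nu=\epsilon/30$. The output $\hat x$ satisfies $\E\|\grad\Phi(\hat x)\|^2\le\E[\cG(\hat x)]\le\epsilon^2$ with
\[
K=\mathcal O\Big(\frac{\sqrt d\,S\cE+S^2}{\mu^2\epsilon^2}\Big),\qquad\tau=\tO\Big(1+\frac{S^2}{n\mu^2\epsilon^2}\Big).
\]
For $n\le S^2/(\mu\epsilon)^2$, the number of evaluations per client is
\[
\tO\bigg(\frac{(\sqrt d\,\cE+S)\,S^3}{n\,\epsilon^4}\Big(\frac1t+\kappa\Big)^2\bigg).
\]
\end{theorem}

\begin{remark}
Consider $\chi$-Lipschitz losses with $\sigma=0$ and $\kappa t\le1$, and put $\delta=\sqrt{dt}$. The total number of evaluations is then $\tO\big(d\chi^3(f(x^1)-\inf f+\chi\delta)/(\delta\epsilon^4)\big)$, which is linear in the intrinsic dimension. The radius $\delta$ may exceed the reach and the injectivity radius. For example, $\operatorname{St}(p,r)$ with $r<p$ has reach $1$ and diameter at least $2\sqrt r$, and the theorem applies to it at every radius.
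\end{remark}

\subsection{Goldstein stationarity}
With two-point feedback and Lipschitz losses, very small perturbations are affordable. We can then obtain a guarantee for $f$ itself. Let $\delta$ be at most the injectivity radius of $\cM$, and let $\Gamma_y^x$ be parallel transport from $y$ to $x$ along the minimizing geodesic. The Riemannian Goldstein subdifferential \citep[cf.][]{hosseini2017,sahinoglu2025} is
\[
\partial_\delta f(x)\triangleq\overline{\operatorname{conv}}\{\Gamma_y^x\,\grad f(y):\ \dist(x,y)<\delta,\ f\text{ is differentiable at }y\}.
\]

\begin{theorem}\label{theorem.goldstein}
Let $\cM$ have injectivity radius at least $\delta$, with no assumption on its curvature. Suppose Assumption~\ref{assum.oracle} holds with $\sigma=0$, the losses are $\chi$-Lipschitz, and $f(x^1)-\inf f\le\cE$. Let $0<\epsilon\le\min\{\chi,\cE/\delta\}$. There is a federated algorithm with $\tau$ queries per client and round that achieves $\E[\dist(0,\partial_\delta f(\hat x))]\le\epsilon$ in
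\[
\mathcal O\Big(\Big(1+\frac d{n\tau}\Big)\frac{\cE\chi^2}{\delta\epsilon^3}\Big)
\]
rounds. The hidden constant is universal. For $n\tau\le d$, the total number of evaluations is $\mathcal O(d\cE\chi^2/(\delta\epsilon^3))$.
\end{theorem}
This is the Euclidean rate of \citet{kornowski2024}. The algorithm combines the online learner of \citet{cutkosky2023} with sampling on segments from a fixed anchor, as in \citet{zhang2020}. All transports go directly to the anchor, so no holonomy accumulates. The geometry affects only the finite-difference radius. If $\grad f$ is $L$-Lipschitz, then $\delta=\epsilon/L$ gives an expected gradient norm of at most $2\epsilon$. For small $\epsilon$ and $n\le d$, this takes $\mathcal O(d\epsilon^{-4})$ evaluations in the setting of \citet{wang2025}.

\section{Lower Bounds}\label{section.lower}
We first show that negative Ricci curvature has a cost for every algorithm, whatever the smoothing time.

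\begin{theorem}\label{theorem.lower}
Let $d$ be even and $\kappa,\sigma,\epsilon,t>0$. There are a complete $d$-dimensional manifold with $\Ric=-\kappa$ and a finite family of $4\epsilon$-Lipschitz objectives, each common to all clients, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item Assumptions~\ref{assum.oracle} and \ref{assum.fluct} hold with $S=\max\{\sigma,4\epsilon\sqrt t\}$, and $\Phi(x^1)-\inf\Phi\le\pi\epsilon\sqrt{d/\kappa}$.
\item Any randomized algorithm that achieves $\E\|\grad\Phi(\hat x)\|^2\le\epsilon^2$ on every member needs a total budget of more than $d\kappa\sigma^2/(640\epsilon^2)$ queries.
\end{enumerate}
\end{theorem}
To compare the bounds, take $1/\kappa\le t\le\sigma^2/(16\epsilon^2)$ and write $\lambda=\sigma\sqrt\kappa/\epsilon$. The lower bound is of order $d\lambda^2$. With the same gap and one client, Theorem~\ref{theorem.main} gives $\tO(d\lambda^3+\lambda^4)$. So the two agree in $d$ for fixed $\lambda$, and both are polynomial in $\kappa$.

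Next, we show that Assumption~\ref{assum.ricci} does not provide a uniformly smooth surrogate, by heat flow or by any other method. Say that $\grad g$ is $L$-Lipschitz if, along every geodesic segment, it differs from the parallel transport of its initial value by at most $L$ times the length.

\begin{proposition}\label{prop.nosmooth}
For every $L\ge1$ there are a compact surface with $\Ric\ge0$ and diameter at most $4$, and a $1$-Lipschitz function $f$ on it, such that $\sup|f-g|\ge1/4$ whenever $\grad g$ is $L$-Lipschitz.
\end{proposition}
Theorem~\ref{theorem.main} holds with the same constants on all of these surfaces.

\section{Conclusion}
We have shown that a Ricci lower bound suffices for gradient-free federated optimization of the heat smoothing, and that the cost must depend on this bound. Two questions remain. One is the optimal exponent of $S/(\mu\epsilon)$, where our upper and lower bounds differ. The other is how many projection steps are needed to simulate the random retraction accurately on an embedded submanifold.

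\appendix
\section*{Appendix}
\section{Technical Lemmas}
\begin{lemma}[cf.\ \citealp{bach2016}]\label{lemma.kernel}
Let $L_j$ be the Legendre polynomials, let $\omega$ be uniform on $[-1,1]$, and put $k_m\triangleq\sum_{j=0}^m(2j+1)L_j'(0)L_j$. Then $\E[k_m(\omega)\omega^j]=\mathbf 1\{j=1\}$ for $0\le j\le m$, and $\E[k_m(\omega)^2]\le3m^3$.
\end{lemma}
\begin{proof}
The polynomials $\sqrt{2j+1}\,L_j$ are orthonormal. Hence $\E[k_m(\omega)q(\omega)]=q'(0)$ for every polynomial $q$ of degree at most $m$. For $j\ge1$ we have $L_j'(0)=jL_{j-1}(0)$ and $L_{j-1}(0)^2\le1/j$. Thus $\E[k_m(\omega)^2]\le\sum_{j=1}^m(2j+1)j\le3m^3$.
\end{proof}

\begin{lemma}\label{lemma.stiefel}
With the Euclidean metric, $\operatorname{St}(p,r)$ satisfies $\Ric(v,v)\ge(p-r-1)\|v\|^2$. In particular, $\Ric\ge0$ for $r<p$.
\end{lemma}
\begin{proof}
The second fundamental form at $x$ is $\mathrm{II}(v,e)=-x\operatorname{sym}(v^\top e)$. For an orthonormal tangent basis $(e_j)$ we have $\sum_je_j^\top e_j=(p-\frac{r+1}2)I$. The Gauss equation gives
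\[
\Ric(v,v)=\Big(p-\frac{r+1}2\Big)\|v\|^2-\sum_j\|\operatorname{sym}(v^\top e_j)\|^2 .
\]
Extending $(e_j)$ to an orthonormal basis of $\R^{p\times r}$ can only increase the last sum, and makes it equal to $\frac{r+1}2\|v\|^2$.
\end{proof}

\section{Missing Proofs in Section~\ref{section.estimator}}
\paragraph{Proof of Lemma~\ref{lemma.retraction}:}
\begin{proof}
Since $Z$ is a Brownian motion, we may realize $(w,Y)$ as $(Z_s/\sqrt s,X_s)$. This gives the law of $Y$. Put $M_r\triangleq Q_r^\top V_r$, so that $M_0=\grad P_sg(x)$. By \eqref{eq.ito} and the definition of $Z$, every square-integrable predictable process $b$ satisfies
\begin{equation}\label{eq.cov}
\E\Big[\big(g(Y)-P_sg(x)\big)\int_0^s\inner{b_r}{dZ_r}\Big]=\E\int_0^s\inner{V_r}{A_rb_r}\,dr=\frac12\,\E\int_0^s\inner{M_r}{b_r}\,dr .
\end{equation}
If $g$ is bounded, then $M$ is bounded on $[0,s']$ for each $s'<s$, so $\E[M_r]=M_0$. Taking $b$ constant in \eqref{eq.cov} proves \eqref{eq.exact}. By Cauchy--Schwarz, \eqref{eq.exact} implies
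\begin{equation}\label{eq.reverse}
\|\grad P_sg(x)\|\le\frac2{\sqrt s}\sqrt{\Var_{x,s}(g)} .
\end{equation}
For admissible $g$, let $g_j$ be its truncation to $[-j,j]$. By the Gaussian tails, $P_s(g-g_j)^2\to0$ locally uniformly. Applying \eqref{eq.reverse} to $g_j-g_l$ shows that $\grad P_sg_j$ converges locally uniformly, and the limit must be $\grad P_sg$. Hence \eqref{eq.exact} and \eqref{eq.reverse} hold for $g$.

Now let $g$ be smooth and Lipschitz. By \eqref{eq.BL}, $M$ is a bounded martingale. Its terminal value is $M_s=Q_s^\top U_s^{-1}\grad g(Y)$. Put $H\triangleq e^{\kappa s/2}\|\grad g(Y)\|$. Then $\|M_s\|\le H$ and $\E[H^2]=\|M_0\|^2+J$. Therefore
\[
\E\|M_r-M_0\|^2\le\E\|M_s\|^2-\|M_0\|^2\le J\qquad(r\le s).
\]
Also $\E[H]\ge\|\E M_s\|=\|M_0\|$. It follows that $\E(H-\|M_0\|)^2\le\E[H^2]-\|M_0\|^2=J$, which is \eqref{eq.norm}.

Let $\Xi\triangleq g(Y)-P_sg(x)-\frac12\inner{M_0}{Z_s}$, which has mean zero. Any square-integrable $\psi(w)$ has a representation $\E[\psi(w)]+\int_0^s\inner{b_r}{dZ_r}$ with $\E\int_0^s\|b_r\|^2dr\le\E[\psi(w)^2]$. By \eqref{eq.cov},
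\[
\E[\Xi\,\psi(w)]=\frac12\,\E\int_0^s\inner{M_r-M_0}{b_r}\,dr\le\frac{\sqrt{sJ}}2\sqrt{\E[\psi(w)^2]} .
\]
Choosing $\psi(w)=\E[\Xi\mid w]$ gives \eqref{eq.taylor}.
\end{proof}

\paragraph{Proof of Lemma~\ref{lemma.regularity}:}
\begin{proof}
The variance is convex in the function, so $\Var_{x,s}(f)\le S^2$ for $s\le t$. For $\mu^2/2\le s\le t$, the law of total variance gives $\Var_{x,\mu^2/2}(P_{s-\mu^2/2}f)\le S^2$. Then \eqref{eq.reverse} yields
\[
\|\grad P_sf\|\le2\sqrt2\,S/\mu\le\chi_\Phi .
\]
The case $s=t$ is the first claim. The case $s=t-\mu^2/2$ shows that $v\triangleq P_{t-\mu^2/2}f$ is $\chi_\Phi$-Lipschitz. By \eqref{eq.BL}, the function $q\triangleq\Delta P_{\mu^2/4}v$ satisfies
\[
|q|\le2e^{1/8}\sqrt d\,\chi_\Phi/\mu\le\Lambda .
\]
Inequality \eqref{eq.BL} also bounds $\partial_rP_rv$ uniformly for $r$ near $\mu^2/4$. We may therefore differentiate $P_{a+r}v=P_aP_rv$ in $r$ under the expectation. This gives $\Delta P_h\Phi=P_{\mu^2/4}P_hq$. Hence $|\Delta P_h\Phi|\le\Lambda$, and \eqref{eq.reverse} gives $\|\grad\Delta P_h\Phi\|\le4\Lambda/\mu$. Integrating $\partial_hP_h\Phi=\frac12\Delta P_h\Phi$ proves the other two claims.
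\end{proof}

\paragraph{Proof of Lemma~\ref{lemma.error}:}
\begin{proof}
Given $\omega_{ij}$ alone, the argument of $\RR_{x,\mu^2}$ is standard Gaussian. So $Y_{ij}$ and $Y'_{ij}$ are independent with law $P_t(x,\cdot)$, and $\E[O_{ij}^2\mid\omega_{ij}]\le2S^2+\sigma^2\le3S^2$. Given $w$, the $n\tau$ terms of $D=D(x,w)$ are independent. By Lemma~\ref{lemma.kernel},
\[
\E[\Var(D\mid w)]\le\frac{16\cdot3m^3\cdot3S^2}{\mu^2n\tau}=\frac{144\,m^3S^2}{\mu^2n\tau}.
\]

For the bias, define $\varphi(w)\triangleq\E[(P_{t-\mu^2}f)(\RR_{x,\mu^2}(w))\mid w]$, and let $\varphi=\sum_{l\ge0}\varphi_l$ be its Hermite expansion by degree. Lemma~\ref{lemma.retraction} and the law of total variance give
\[
\varphi_0=\Phi(x),\qquad\varphi_1(w)=\frac\mu2\inner{\grad\Phi(x)}{w},\qquad\sum_{l\ge1}\E[\varphi_l(w)^2]\le S^2 .
\]
Mehler's formula states that $\E[\varphi_l(aw+\sqrt{1-a^2}\,w^\circ)\mid w]=a^l\varphi_l(w)$ for $|a|\le1$ and an independent standard Gaussian $w^\circ$. The evaluations at $Y'_{ij}$ cancel $\varphi_0$. Averaging over the clients, we obtain
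\[
\E[D\mid w]=\frac4\mu\sum_{l\ge1}2^{-l}\,\E[k_m(\omega)\omega^l]\,\varphi_l(w).
\]
The term $l=1$ equals $\inner{\grad\Phi(x)}{w}$, and the terms $2\le l\le m$ vanish. By orthogonality, the remaining terms have total second moment at most
\[
\frac{16}{\mu^2}\cdot4^{-m-1}\cdot3m^3S^2\le\frac{12\,m^3S^2}{\mu^2n\tau}.
\]
The claim follows because $144+12\le13^2$.
\end{proof}

\section{Missing Proofs in Section~\ref{section.algorithm}}
\paragraph{Proof of Lemma~\ref{lemma.descent}:}
\begin{proof}
Fix $x=x^k$. Write $x^+=x^{k+1}$, $a=\grad\Phi(x)$ and $\gamma=\|a\|$. The pair $(w,D)$ is independent of $\rho$. We condition on $\rho$ until Step~4 and write $\E_\rho$ for this conditional expectation. Put
\[
a_h\triangleq\grad P_h\Phi(x),\qquad J\triangleq e^{\kappa h}P_h\|\grad\Phi\|^2(x)-\|a_h\|^2\ \ge0 .
\]
We have $\sqrt h=\eta\rho\le c\chi_\Phi/\Lambda\le c\mu/2$. Together with Lemma~\ref{lemma.regularity}, this gives
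\begin{equation}\label{eq.small}
\kappa h\le\frac{c^2}4,\qquad P_h\Phi(x)-\Phi(x)\le\frac{c\eta\rho^2}2,\qquad\sup_{\cM}\|\grad P_s\Phi-\grad\Phi\|\le c^2\rho\quad(s\le h).
\end{equation}
In particular, $\RR_{x,h}$ is defined and $\|a_h-a\|\le c^2\rho$.

\emph{Step 1: the law of the step.} Let $q(w)\triangleq\E[\sign D\mid w]$. With respect to the standard Gaussian law, $z$ has density $1+\psi$, where
\[
\psi(w)\triangleq-\frac\theta2\big(q(w)-q(-w)\big),\qquad|\psi|\le\theta,\qquad\E[\psi(w)]=0 .
\]
Thus, with $Y=\RR_{x,h}(w)$, every admissible $g$ satisfies $\E_\rho[g(x^+)]=\E_\rho[g(Y)(1+\psi(w))]$. For real $y$ we have $y\sign D\ge|y|-2|D-y|$. Lemma~\ref{lemma.error} therefore gives
\begin{equation}\label{eq.signal}
\E[\inner{a}{w}\psi(w)]=-\theta\,\E[\inner{a}{w}\sign D]\le-\theta\big(\sqrt{2/\pi}\,\gamma-2\nu\big).
\end{equation}

\emph{Step 2: the function value.} By \eqref{eq.taylor} and Cauchy--Schwarz,
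\[
\E_\rho[\Phi(x^+)]\le P_h\Phi(x)+\frac{\sqrt h}2\,\E_\rho[\inner{a_h}{w}\psi(w)]+\frac{\theta\sqrt{hJ}}2 .
\]
Using \eqref{eq.small} and \eqref{eq.signal}, we obtain
\begin{equation}\label{eq.value}
\E_\rho[\Phi(x^+)]-\Phi(x)\le\frac{c\eta\rho^2}2+\frac{\theta\eta\rho}2\Big(-\sqrt{2/\pi}\,\gamma+2\nu+c^2\rho+\sqrt J\Big).
\end{equation}

\emph{Step 3: the gradient norm.} Let $H\triangleq e^{\kappa h/2}\|\grad\Phi(Y)\|$, so that $\E_\rho[H^2]=\|a_h\|^2+J$. By \eqref{eq.norm},
\[
\E_\rho\big|H^2-\|a_h\|^2\big|\le2\|a_h\|\sqrt J+J .
\]
Since $\psi$ has mean zero and $|\psi|\le\theta$,
\[
\E_\rho[H^2(1+\psi(w))]\ge\|a_h\|^2+J-\theta\big(2\|a_h\|\sqrt J+J\big)\ge(1-4\theta^2)\|a_h\|^2+\frac J2 .
\]
The last step uses $2\theta\|a_h\|\sqrt J\le4\theta^2\|a_h\|^2+J/4$. By \eqref{eq.small}, $e^{-\kappa h}\ge1-c^2/4$ and $\|a_h\|^2\ge\gamma^2-c^2(\gamma^2+\rho^2)$. Hence
\begin{equation}\label{eq.growth}
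\E_\rho\|\grad\Phi(x^+)\|^2-\gamma^2\ge\frac J3-(4\theta^2+2c^2)\gamma^2-c^2\rho^2 .
\end{equation}

\emph{Step 4: cancellation of the remainder.} Subtract $24\theta\eta$ times \eqref{eq.growth} from \eqref{eq.value}, and use $\rho\sqrt J/2\le4J+\rho^2/64$. This gives
\begin{align*}
\frac{\E_\rho[\Omega(x^+)]-\Omega(x)}{\theta\eta}
&\le-\frac{\gamma\rho}{\sqrt{2\pi}}+\nu\rho+\Big(\frac c{2\theta}+\frac1{64}+25c^2\Big)\rho^2+24(4\theta^2+2c^2)\gamma^2-4J\\
&\le-0.39\,\gamma\rho+\nu\rho+0.021\,\rho^2+0.039\,\gamma^2-4J .
\end{align*}
We now average over $\rho$. Since $\gamma\le\chi_\Phi$,
\[
\min\{|\inner{a}{w'}|,\gamma\}-|D'-\inner{a}{w'}|\le\rho\le\max\{|D'|,\nu\}.
\]
A standard normal variable $N$ has $\E[\min\{|N|,1\}]\ge0.63$ and $\E|N|\le0.8$. By Lemma~\ref{lemma.error},
\[
0.63\,\gamma-\nu\le\E[\rho]\le0.8\,\gamma+2\nu,\qquad\E[\rho^2]\le2\gamma^2+3\nu^2 .
\]
Substituting these bounds and using $1.19\,\gamma\nu\le0.064\,\gamma^2+5.6\,\nu^2$, we get
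\begin{equation}\label{eq.drift}
\frac{\E[\Omega(x^+)]-\Omega(x)}{\theta\eta}\le-0.164\,\gamma^2+1.19\,\gamma\nu+2.1\,\nu^2-4\E[J]\le-\frac{\gamma^2}{10}-4\E[J]+8\nu^2 .
\end{equation}

\emph{Step 5: the neighborhood average.} Since $\nu\le\chi_\Phi$, we have $h\ge(\eta\nu)^2$. For $s\le(\eta\nu)^2$, inequalities \eqref{eq.small} and \eqref{eq.BL} give
\begin{align*}
P_s\|\grad\Phi\|^2(x)&\le2P_s\|\grad P_{h-s}\Phi\|^2(x)+2c^4\rho^2\\
&\le2(\|a_h\|^2+J)+2c^4\rho^2\le4\gamma^2+2J+6c^4\rho^2 .
\end{align*}
Take the supremum over $s$ and then the expectation over $\rho$. This yields $\cG(x)\le5\gamma^2+2\E[J]+\nu^2$. Therefore $\gamma^2/10+4\E[J]\ge(\cG(x)-\nu^2)/50$, and \eqref{eq.drift} proves the lemma.
\end{proof}

\paragraph{Proof of Theorem~\ref{theorem.main}:}
\begin{proof}
If $\nu>\chi_\Phi$, the bound follows from $\cG\le\chi_\Phi^2$. Otherwise, sum Lemma~\ref{lemma.descent} over $k$ and use
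\[
\Omega(x^1)-\inf\Omega\le\cE+24\theta\eta\chi_\Phi^2 .
\]
We obtain
\[
\frac1K\sum_{k=1}^K\E[\cG(x^k)]\le\frac{50\Lambda\cE}{\theta cK}+\frac{1200\chi_\Phi^2}K+401\nu^2 .
\]
This is the first claim. For $\nu=\epsilon/30$ the last term is less than $\epsilon^2/2$, and the stated $K$ makes the other two sum to at most $\epsilon^2/2$. The condition $\nu\ge\nu_0$ reads $n\tau\ge390^2m^3S^2/(\mu\epsilon)^2$, which gives the stated $\tau$. Finally, each client makes $4K\tau$ evaluations, and $\mu^{-2}\le1/t+\kappa$.
\end{proof}

\paragraph{Proof of Theorem~\ref{theorem.goldstein}:}
\begin{proof}
Set
\[
N=\Big\lceil\frac{8\cE}{\delta\epsilon}\Big\rceil,\qquad W^2=4\chi^2+\frac{8d\chi^2}{n\tau},\qquad T=\Big\lceil\frac{64W^2}{\epsilon^2}\Big\rceil,\qquad\beta=\frac\epsilon{8\chi}.
\]

\emph{The algorithm.} There are $N$ epochs of $T$ rounds, and the first anchor is $x^1$. An epoch with anchor $x$ starts from $v_1=0\in\T_x\cM$. In round $j$, the server draws $s_j$ uniformly from $[0,1]$ and broadcasts $y_j=\Exp_x(s_jv_j)$. Each client averages $\tau$ independent copies of
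\[
\frac d{2\varsigma}\big(F_i(\Exp_{y_j}(\varsigma u),\xi)-F_i(\Exp_{y_j}(-\varsigma u),\xi)\big)\,u,
\]
with $u$ uniform on the unit sphere of $\T_{y_j}\cM$. The server averages the replies and applies $\Gamma_{y_j}^x$ to obtain $G_j$. It lets $v_{j+1}$ be the projection of $v_j-\delta G_j/(2W\sqrt T)$ onto the ball of radius $\delta/2$. The next anchor is $x^+=\Exp_x(v_j)$ for a uniformly random $j\in\{1,\dots,T\}$. The output is the anchor of a uniformly random epoch.

\emph{The radius $\varsigma$.} All anchors lie in the compact ball of radius $N\delta$ around $x^1$. Take $x$ in this ball, $\dist(x,y)\le\delta/2$, and $e\in\T_y\cM$ with $\|e\|\le\delta/4$. Put $y'=\Exp_y(e)$ and consider three linear maps from $\T_y\cM$ to $\T_{y'}\cM$:
\begin{itemize}
\item $L_0=\Gamma_x^{y'}\Gamma_y^x$;
\item $L_1$, the differential of $\Exp_y$ at $e$;
\item $L_2$, the derivative of $\Exp_y(e)$ in $y$ when $e$ is moved by parallel transport.
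\end{itemize}
They depend continuously on $(x,y,e)$ and equal the identity at $e=0$. By compactness we can choose $0<\varsigma\le\min\{\delta/4,\cE/\chi\}$ such that they are pairwise within $\beta$ in operator norm whenever $\|e\|\le\varsigma$. This choice does not depend on the particular losses.

\emph{Moments.} Let $e$ be uniform in the ball of radius $\varsigma$ in $\T_y\cM$. Define $f_\varsigma(y)\triangleq\E[f(y')]$ and $\bar g(y)\triangleq\E[L_1^\top\grad f(y')]$, where the gradient exists almost surely by Rademacher's theorem. By Stokes' theorem, the conditional mean of $G_j$ is $\Gamma_{y_j}^x\bar g(y_j)$, whose norm is at most $2\chi$.

The difference of function values in the estimator is an odd, $4\varsigma\chi_i(\xi)$-Lipschitz function of $u$. The Poincar\'e inequality on the sphere bounds the second moment of one copy by $4d^2\chi^2/(d-1)\le8d\chi^2$. Hence the conditional second moment of $G_j$ is at most $W^2$.

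Comparing $L_1$ with $L_0$ gives
\begin{equation}\label{eq.member}
\dist\big(\Gamma_y^x\bar g(y),\partial_\delta f(x)\big)\le\beta\chi .
\end{equation}
Along $y(s)=\Exp_x(sv_j)$, the function $s\mapsto f_\varsigma(y(s))$ is Lipschitz. By dominated convergence its derivative is $\E\inner{\grad f(y')}{L_2\Gamma_x^{y(s)}v_j}$. Comparing $L_2$ with $L_1$ and integrating over $s\in[0,1]$ gives
\begin{equation}\label{eq.radial}
f_\varsigma(\Exp_x(v_j))-f_\varsigma(x)\le\E[\inner{G_j}{v_j}\mid x,v_j]+\frac{\beta\chi\delta}2 .
\end{equation}

\emph{One epoch.} Condition on $x$. The regret bound for projected online gradient descent gives
\[
\frac1T\sum_{j=1}^T\E\inner{G_j}{v_j}\le\frac\delta2\bigg(\frac W{\sqrt T}-\E\Big\|\frac1T\sum_{j=1}^TG_j\Big\|\bigg).
\]
The differences $G_j-\Gamma_{y_j}^x\bar g(y_j)$ are orthogonal martingale increments. By \eqref{eq.member} and the convexity of $\partial_\delta f(x)$,
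\[
\E\Big\|\frac1T\sum_{j=1}^TG_j\Big\|\ge\dist(0,\partial_\delta f(x))-\beta\chi-\frac W{\sqrt T}.
\]
Combine these inequalities with \eqref{eq.radial}, and note that $2\beta\chi+2W/\sqrt T\le\epsilon/2$. We get
\[
\E[f_\varsigma(x^+)]-f_\varsigma(x)\le-\frac\delta2\Big(\dist(0,\partial_\delta f(x))-\frac\epsilon2\Big).
\]
Since $f_\varsigma(x^1)-\inf f_\varsigma\le\cE+\chi\varsigma\le2\cE$, summing over the epochs gives
\[
\E[\dist(0,\partial_\delta f(\hat x))]\le\frac{4\cE}{\delta N}+\frac\epsilon2\le\epsilon .
\]
The number of rounds is $NT$, which has the stated order.
\end{proof}

\section{Missing Proofs in Section~\ref{section.lower}}
\paragraph{Proof of Theorem~\ref{theorem.lower}:}
\begin{proof}
Equip $\R\times\mathbb S^1$ with the metric $ds^2+\cosh^2(\sqrt\kappa\,s)\,d\phi^2$. This cylinder is complete and has curvature $-\kappa$. A function $g(s)$ on it has Laplacian $g''+\sqrt\kappa\tanh(\sqrt\kappa\,s)\,g'$. Let $\cM$ be the product of $d/2$ copies, and let $x^1$ have all coordinates $s_j$ equal to zero.

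Put $a=4\epsilon/\sqrt d$ and $\operatorname{gd}(u)=\int_0^u\operatorname{sech}$, so that $|\operatorname{gd}|<\pi/2$. For $\vartheta\in\{\pm1\}^{d/2}$, define
\[
f^\vartheta\triangleq\frac a{\sqrt\kappa}\sum_{j=1}^{d/2}\Big(\log\cosh(\sqrt\kappa\,s_j)+\vartheta_j\operatorname{gd}(\sqrt\kappa\,s_j)\Big).
\]
Every client has $F_i=f^\vartheta$, and $\zeta\sim\mathcal N(0,\sigma^2)$. Direct differentiation gives
\[
\partial_{s_j}f^\vartheta=a\big(\tanh(\sqrt\kappa\,s_j)+\vartheta_j\operatorname{sech}(\sqrt\kappa\,s_j)\big),\qquad\Delta f^\vartheta=\frac{da\sqrt\kappa}2 .
\]
So $\|\grad f^\vartheta\|\le a\sqrt d=4\epsilon$, and the Laplacian is constant. By It\^o's formula, $P_sf^\vartheta-f^\vartheta$ is constant and $\Var_{x,s}(f^\vartheta)\le16\epsilon^2s$. The initial gap is at most $\pi da/(4\sqrt\kappa)=\pi\epsilon\sqrt{d/\kappa}$. This proves (a) and shows that $\grad\Phi=\grad f^\vartheta$ for every $t$.

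For (b), suppose that the budget is $N\le d\kappa\sigma^2/(640\epsilon^2)$. Flipping $\vartheta_j$ changes the mean of any answer by at most $2\pi a/\sqrt\kappa$. By the chain rule, the Kullback--Leibler divergence between the two transcripts is at most
\[
\frac{2\pi^2a^2N}{\kappa\sigma^2}\le\frac{\pi^2}{20}<\frac12 .
\]
By Pinsker's inequality their total variation distance is at most $1/2$. Hence, for uniformly random $\vartheta$, each coordinate $\hat s_j$ of the output satisfies $\vartheta_j\hat s_j\ge0$ with probability at least $1/4$. On this event $|\partial_{s_j}f^\vartheta(\hat x)|\ge a$, because $|\tanh|+\operatorname{sech}\ge1$. Consequently
\[
\E\|\grad\Phi(\hat x)\|^2\ge\frac{da^2}8=2\epsilon^2,
\]
and the algorithm fails on some member of the family.
\end{proof}

\paragraph{Proof of Proposition~\ref{prop.nosmooth}:}
\begin{proof}
Put $\ell=1/(24L)$. Take a convex polytope inscribed in the unit sphere of $\R^3$ that contains the concentric ball of radius $3/4$ and whose faces have diameter at most $\ell$. The intrinsic diameter of its boundary lies in $[3/2,\pi]$. The intrinsic metric is flat except at the finitely many vertices, where it is conical with angle defects $\alpha_v\in(0,2\pi)$.

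Replace the disc of radius $\varrho$ around each vertex by a smooth rotationally symmetric cap of nonnegative curvature and diameter $\mathcal O(\varrho)$. Distances change by $o(1)$ as $\varrho\to0$. For small $\varrho$ we obtain a smooth surface with $\Ric\ge0$ and diameter in $[1,4]$.

Surround each cap by a geodesic polygon of length $\mathcal O(\varrho)$ in the flat part, and let $y_v$ be one of its corners. Parallel transport around the polygon is a rotation by $\alpha_v$. If $\grad g$ is $L$-Lipschitz, it follows that
\[
2\sin(\alpha_v/2)\,\|\grad g(y_v)\|\le\mathcal O(L\varrho).
\]
Choose $\varrho$, independently of $g$, so small that this forces $\|\grad g(y_v)\|\le L\ell$ for all $v$, and that every point is within $2\ell$ of some $y_v$. Then $\|\grad g\|\le3L\ell$ everywhere, so $\sup g-\inf g\le12L\ell=1/2$.

Let $f$ be the distance from one point of a pair realizing the diameter. Then $f$ is $1$-Lipschitz and $\sup f-\inf f\ge1$. Hence $\sup|f-g|\ge1/4$.
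\end{proof}

\end{document}
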